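# The Price of Plain Bayesian Monitoring with an Inaccurate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that the belief state of a Hidden Markov Model can be monitored with an inaccurate model when the *value of observation* $\gamma$ is positive. Their update injects uniform noise at every step, and they regard this as crucial. We ask what happens without the noise, and determine the worst-case error up to absolute constants.

Let $\epsilon$ be the KL error of the model per step, and let $\delta=\epsilon/\gamma^2$. With $N$ states and arbitrary time-homogeneous dynamics, the worst expected squared Hellinger error of the plain Bayesian update, over all times, is $\Theta(\min\{1,\delta\log(N/\delta)\})$. Neither noise nor mixing is needed. For stationary systems the dependence on $N$ disappears. For time-varying systems $N$ is replaced by the rescaled elapsed time $\gamma^2t$, so the plain update can fail, but only after a time exponential in $1/\delta$.

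## 1 Introduction

An agent that holds an approximate model of a dynamic system will usually monitor it by applying Bayes' rule as if the model were correct. Each step introduces a small error, and one would like to know whether these errors accumulate.

[Even-Dar et al., 2007] introduced the value of observation to address this question without restricting the dynamics. They analyze a modified update, which mixes the belief state with the uniform distribution after each step. Their concern is that the plain update may all but rule out the true state and then fail to recover. In this paper we ask how much damage such overconfidence can do.

An informal example shows what to expect. A machine may break down, and a weak sensor supplies one unit of evidence about its condition every $1/\gamma^2$ steps. Call this a round. The KL error of the model is then $\delta=\epsilon/\gamma^2$ per round. This budget allows a breakdown of probability about $\delta/j$ per round which the model underestimates by a factor $e^{j}$. After such a breakdown the agent is wrong for about $j$ rounds. Hence it is wrong about a $\delta$ fraction of the time, whatever $j$ is.

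Now suppose that $j$ counts down, so that all these mistakes last until one common deadline. The probability of being wrong at the deadline becomes the harmonic sum $\sum_j\delta/j$.

Our main result is that nothing worse can happen. In a time-varying system the countdown is limited only by the elapsed time. A time-homogeneous system has to implement it with its own states, and we show that $N$ states yield only a factor $\log N$. This holds even though the chain may be reducible, periodic, or arbitrarily slow.

The proof has two parts. The first shows that, up to a small error, the plain update is wrong only when some stretch of the trajectory ending at the present was very surprising to the model. The second is a maximal inequality, which bounds the probability of such a stretch for a Markov chain that need not be near equilibrium.

**Related Work.** The closest work is [Even-Dar et al., 2007], whose assumptions we keep. For the noisy update they bound the expected KL divergence by $\frac{6}{\gamma}\log\frac{N}{\epsilon_T}\sqrt{\epsilon_T+\gamma\sqrt{\epsilon_O}}$, where $\epsilon_T$ and $\epsilon_O$ are the transition and observation errors. For homogeneous systems we obtain a constant times the square of this bound, by smoothing only the output of the plain update.

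Under the same observability condition, [Golowich et al., 2022] proved that an incorrect *initial belief* is forgotten exponentially fast when the model is correct. Their estimate is an expectation over observations drawn from the model itself. It therefore does not directly control an update that runs indefinitely on observations from a different system. Our Lemma 3.8 is a version of their theorem with the rate and form that we need. Its proof uses exterior products, as [Atar & Zeitouni, 1997] did in studying filter stability.

The time-uniform guarantees that we know for the plain update with a wrong model rely on mixing or on an assumed contraction. Examples are [Le Gland & Oudjane, 2004; Chigansky & van Handel, 2007] and, more recently, [Demirci et al., 2025; González et al., 2026]. Mixing also underlies the approximate monitoring of [Boyen & Koller, 1998]. Such arguments sum the one-step errors against a geometric series. Our lower bounds show that the value of observation admits no bound of that form independent of both $N$ and $t$.

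Our maximal inequality borrows two classical ideas. One is the invariant polygon used by [Dmitriev & Dynkin, 1946] to locate eigenvalues of stochastic matrices. The other is the contour argument for the Kreiss matrix theorem [LeVeque & Trefethen, 1984; Spijker, 1991]. A regularity estimate in a similar spirit, for hitting times, appears in [Norris et al., 2017].

**Outline.** Section 2 fixes notation. Section 3 describes the update, states the results, and proves the upper bounds. Section 4 proves the matching lower bounds, and Section 5 lists open problems.

## 2 Preliminaries

There is a set $S$ of $N$ states and a finite set of observations. The initial state $X_0$ has distribution $b_0$. At step $i$ the system emits $Y_i\sim O_i(\cdot|X_i)$ and, independently, moves to $X_{i+1}\sim P_i(X_i,\cdot)$. The *true belief state* $b_t$ is the distribution of $X_t$ given $Y_{<t}=(Y_0,\dots,Y_{t-1})$. Unless stated otherwise, probabilities and expectations refer to this process.

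Logarithms are natural and $\|\cdot\|$ is the $L_1$ norm. The letters $C,c$ denote positive absolute constants, which may change from line to line. The Hellinger distance $h$ is the metric given by
$$h^2(p,q)=\sum_s\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2 .$$
We use the standard inequalities
$$\tfrac14\|p-q\|^2\le h^2(p,q)\le\min\{\|p-q\|,\ KL(p\|q)\}\le 2. \tag{1}$$

The *value of observation* of $O$ is the largest $\gamma$ such that $\|\sum_s x(s)O(\cdot|s)\|\ge\gamma\|x\|$ for all $x\in\mathbb R^S$.

## 3 Monitoring without Noise

The agent knows only a model $(\widehat P_i,\widehat O_i)$. We call the system *homogeneous* if $P_i,O_i,\widehat P_i,\widehat O_i$ do not depend on $i$. We call it *stationary* if, in addition, $b_0P=b_0$.

**Assumption 3.1** *Every $O_i$ has value of observation at least $\gamma>0$, and for all $i$ and $s$,*
$$KL\big(P_i(s,\cdot)\|\widehat P_i(s,\cdot)\big)+KL\big(O_i(\cdot|s)\|\widehat O_i(\cdot|s)\big)\le\epsilon .$$
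*Moreover, $\delta=\epsilon/\gamma^2$ lies in $(0,1/2000]$.*

This assumption is in force throughout. By Pinsker's inequality, each $\widehat O_i$ has value of observation at least $\gamma-\sqrt{2\epsilon}\ge\gamma/2$.

### 3.1 The Plain Update

Define linear operators on $\mathbb R^S$ by
$$(L_{i,o}u)(s')=\sum_s u(s)\,\widehat O_i(o|s)\,\widehat P_i(s,s').$$
The plain update is
$$\hat b_{t+1}=\frac{L_{t,Y_t}\hat b_t}{\|L_{t,Y_t}\hat b_t\|}. \tag{2}$$
Suppose that the support of $\hat b_0$ contains that of $b_0$. By induction, $\hat b_t(X_t)>0$ almost surely, so the update is well defined. We write $\Phi_{r,t}(\mu)$ for the result of running (2) from time $r$ to time $t$, starting at $\mu$.

We measure the error by
$$Z_t=E\big[h^2(b_t,\hat b_t)\big].$$
By (1), $E\|b_t-\hat b_t\|\le2\sqrt{Z_t}$. The KL divergence of the plain update has no bound in terms of $\epsilon,\gamma,N$ (Proposition 4.2), although smoothing the output repairs this (Corollary 3.4).

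### 3.2 The Error of the Plain Update

**Theorem 3.2** *Let $\hat b_0=b_0$. For all $t\ge1$ we have $Z_t\le\epsilon t$, and the following hold.*

*(a) In a homogeneous system, $Z_t\le C\delta\log(N/\delta)$.*

*(b) In a stationary system, $Z_t\le C\delta\log(1/\delta)$.*

*(c) In every system, $Z_t\le C\delta\log\big((1+\gamma^2t)/\delta\big)$.*

*(d) In every system, $\frac1t\sum_{u=1}^tZ_u\le C\delta\log(1/\delta)$.*

*If instead we only know that $b_0\le B\hat b_0$ coordinatewise, then (a), (b) and (c) hold for all $t\ge C\gamma^{-2}\log(B/\delta)$.*

An agent that does not know $b_0$ can start from the uniform distribution and take $B=N$.

The next theorem shows that the bounds are tight in all parameters simultaneously.

**Theorem 3.3** *Let $\gamma\le1/2$, $N\ge2$ and $t\ge1/\gamma^2$, and put*
$$\Psi(x)=\min\{1,\ \epsilon t,\ \delta\log(x/\delta)\}.$$
*Consider systems with at most $N$ states that satisfy Assumption 3.1 and have $\hat b_0=b_0$. The supremum of $\max_{u\le t}Z_u$ is, up to absolute constant factors,*

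* *$\Psi(1)$ over stationary systems;*
* *$\Psi(\min\{N,\gamma^2t\})$ over homogeneous systems;*
* *$\Psi(\gamma^2t)$ over all systems.*

To obtain a KL guarantee it suffices to smooth the belief that is reported. The smoothed belief is never fed back into the update.

**Corollary 3.4** *In a homogeneous system with $\hat b_0=b_0$, let $\tilde b_t=(1-\delta)\hat b_t+\delta\,\mathrm{Uni}$, where $\mathrm{Uni}$ is uniform on $S$. Then for all $t$,*
$$E\big[KL(b_t\|\tilde b_t)\big]\le C\delta\log^2(N/\delta).$$

**Proof:** We use the standard fact that $p\le Bq$ implies $KL(p\|q)\le(4+\log B)h^2(p,q)$. To verify it, let $r=\sqrt{p/q}$ and write $KL(p\|q)=\sum q\,(2r^2\log r-r^2+1)$. For $r<1/2$ the bracket is at most $1\le4(r-1)^2$. For $r\ge1/2$ it is at most $(3+2\log r)(r-1)^2$, because $r^2=(r-1)^2+(2r-1)$ and $\log r\le r-1$.

Now take $B=N/\delta$, and note that $h^2(b_t,\tilde b_t)\le2h^2(b_t,\hat b_t)+4\delta$ by (1). □

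### 3.3 The Analysis

The log-likelihood ratio of step $i$ is
$$\ell_i=\log\frac{O_i(Y_i|X_i)\,P_i(X_i,X_{i+1})}{\widehat O_i(Y_i|X_i)\,\widehat P_i(X_i,X_{i+1})}.$$
We call $\xi_i=\max\{\ell_i-1,0\}$ the *surprise* of the step. Set
$$\lambda=\frac{\gamma^2}{250},\qquad k_0=\Big\lceil\frac2\lambda\log\frac1\delta\Big\rceil,\qquad D(t,k)=\sum_{i=t-k}^{t-1}\xi_i .$$
Let $F_t$ be the event that $D(t,k)>\lambda k$ for some $k$ with $k_0\le k\le t$.

Theorem 3.2 rests on two propositions, whose proofs we defer. The first attributes the error to $F_t$.

**Proposition 3.5** *(Recovery) Suppose either that $\hat b_0=b_0$, or that $b_0\le B\hat b_0$ and $t\ge\max\{k_0,(\log B)/(4\lambda)\}$. Then*
$$Z_t\le C\delta\log(1/\delta)+2\Pr[F_t].$$

The second bounds the probability of this event.

**Proposition 3.6** *(Maximal Inequality) For all $t\ge1$:*

*(a) in a homogeneous system, $\Pr[F_t]\le C\delta\log(N/\delta)$;*

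*(b) in a stationary system, $\Pr[F_t]\le C\delta$;*

*(c) in every system, $\Pr[F_t]\le C\delta\log(2+\gamma^2t)$;*

*(d) in every system, $\frac1t\sum_{u=1}^t\Pr[F_u]\le C\delta$.*

**Proof of Theorem 3.2:** Fix $k\le t$ and condition on $Y_{<t-k}$. Consider the true and model laws of $(X_{t-k},Y_{t-k},\dots,X_t)$, both started from $b_{t-k}$. By the chain rule, their KL divergence is at most $\epsilon k$. Discard all states except $X_t$, and apply the chain rule again with the observations first. This gives
$$E\big[KL\big(b_t\,\|\,\Phi_{t-k,t}(b_{t-k})\big)\big]\le\epsilon k. \tag{3}$$
Taking $k=t$ shows that $Z_t\le\epsilon t$. The other claims follow by substituting Proposition 3.6 into Proposition 3.5. □

#### Recovery Analysis

Write $\ell_i=\xi_i+\zeta_i$, where $\zeta_i=\min\{\ell_i,1\}$, and let $\Lambda_{r,t}=\sum_{r\le i<t}\ell_i$. We first show that the surprise has small mean and that the remainder has a light upper tail.

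**Lemma 3.7** *For every $i$, $E[\xi_i]\le\epsilon$. For every interval $I$ of at most $k$ steps,*
$$\Pr\Big[\sum_{i\in I}\zeta_i>\lambda k\Big]\le e^{-\lambda k/2}.$$

**Proof:** Let $E_i$ denote expectation given $X_0,\dots,X_i$ and $Y_{<i}$. Then $E_i[\ell_i]\le\epsilon$ and $E_i[e^{-\ell_i}]\le1$. Hence the nonnegative function $\varphi(x)=e^{-x}-1+x$ satisfies $E_i[\varphi(\ell_i)]\le\epsilon$. The first claim follows from $\xi_i\le\varphi(\ell_i)$.

Next, for all real $x$,
$$e^{\min\{x,1\}}\le1+x+3\varphi(x).$$
For $x\le0$ this follows from $e^x-1-x\le x^2/2\le\varphi(x)$. For $0\le x\le1$ it follows from $e^x-1-x\le x^2\le3\varphi(x)$. For $x\ge1$ the right side is increasing.

Thus $E_i[e^{\zeta_i}]\le e^{4\epsilon}$. Markov's inequality bounds the probability by $e^{(4\epsilon-\lambda)k}$, and $\epsilon\le\lambda/8$. □

The next lemma compares two initial beliefs when the observations come from the model.

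**Lemma 3.8** *Let $\mu,\nu$ be belief states, $B\ge1$ and $k=t-r\ge0$. Let $\widehat E_\mu$ denote expectation under the model, started at time $r$ from $X_r\sim\mu$. Then*
$$\widehat E_\mu\Big[\mathbf 1\{\mu(X_r)\le B\nu(X_r)\}\;h\big(\Phi_{r,t}(\mu),\Phi_{r,t}(\nu)\big)\Big]\le3\sqrt B\,e^{-5\lambda k}.$$

**Proof:** For $u,v\in\mathbb R^S$ let $u\wedge v=uv^\top-vu^\top$, and define
$$A(u,v)=\min\{\|x\|\,\|x'\|:\ x\wedge x'=u\wedge v\}.$$
The minimum is attained by compactness, since we may take $\|x\|=\|x'\|$. For any matrix $L$ we have $Lu\wedge Lv=L(u\wedge v)L^\top$. Hence $x\wedge x'=u\wedge v$ implies $A(Lu,Lv)\le\|Lx\|\,\|Lx'\|$.

We claim that
$$\sum_o\sqrt{A(L_{i,o}u,L_{i,o}v)}\le e^{-5\lambda}\sqrt{A(u,v)}. \tag{4}$$
If $A(u,v)=0$, both sides vanish. Otherwise rescale so that $A(u,v)=1$, and take a minimizing pair with $\|x\|=\|x'\|=1$. Since $(x+x')\wedge(x'-x)=2\,x\wedge x'$, minimality gives $\|x+x'\|\,\|x'-x\|\ge2$. Writing $|x|$ for the coordinatewise absolute value, we obtain
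$$2+\big\||x|-|x'|\big\|=\|x+x'\|+\|x'-x\|\ge2\sqrt2 .$$
So the belief states $|x|$ and $|x'|$ are at distance at least $0.8$. Their observation distributions $p,q$ under $\widehat O_i$ are therefore at distance at least $0.4\gamma$. Also, $\|L_{i,o}x\|\le p(o)$ and $\|L_{i,o}x'\|\le q(o)$. By (1), the left side of (4) is at most
$$\sum_o\sqrt{p(o)q(o)}=1-\tfrac12h^2(p,q)\le1-\frac{\gamma^2}{50}\le e^{-5\lambda},$$
which proves the claim.

For nonzero $u,v\ge0$, denote their normalizations by $\bar u,\bar v$. Multiplying $u\wedge v=x\wedge x'$ by the all-ones vector, and using (1), gives
$$\|u\|\,\|v\|\,h^2(\bar u,\bar v)\le\|u\|\,\|v\|\,\|\bar u-\bar v\|\le2A(u,v). \tag{5}$$

For $y=(y_r,\dots,y_{t-1})$ let $u^y=L_{t-1,y_{t-1}}\cdots L_{r,y_r}u$. Suppose that $0\le u\le Bv$ and $\|u\|,\|v\|\le1$. Then $A(u,v)\le1$ and $\|u^y\|\le\sqrt{B\|u^y\|\|v^y\|}$. Using (5) and iterating (4),
$$\sum_{y:\,u^y\ne0}\|u^y\|\,h\big(\overline{u^y},\overline{v^y}\big)\le\sqrt{2B}\sum_y\sqrt{A(u^y,v^y)}\le\sqrt{2B}\,e^{-5\lambda k}. \tag{6}$$

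Finally, let $u$ be the restriction of $\mu$ to $\{s:\mu(s)\le B\nu(s)\}$. The expectation in the lemma equals $\sum_y\|u^y\|\,h(\overline{\mu^y},\overline{\nu^y})$. Apply the triangle inequality through $\overline{u^y}$. Then use (6) once for $u\le\mu$ and once for $u\le B\nu$. □

We also need to know that the plain update cannot discount the true state by much more than the model discounts the true trajectory.

**Lemma 3.9** *Let $r'<r$, $\nu=\Phi_{r',r}(b_{r'})$ and $R=b_r(X_r)/\nu(X_r)$. For every $a\ge0$,*
$$\Pr\big[\log R>\Lambda_{r',r}+a\big]\le e^{-a/2}.$$

**Proof:** Condition on $Y_{<r'}$. Let $p$ and $q$ be the true and model laws of $\omega=(X_{r'},Y_{r'},\dots,X_r)$, both started from $b_{r'}$. Let $x$ be the last state of $\omega$, and let $y$ be its observations. Then $R=p(x|y)/q(x|y)$ and $e^{\Lambda_{r',r}}=p(\omega)/q(\omega)$. Hence
$$Re^{-\Lambda_{r',r}}=\frac{q(\omega|x,y)}{p(\omega|x,y)}\cdot\frac{q(y)}{p(y)}.$$
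Each factor has expectation at most 1 under $p$. By Cauchy–Schwarz, so does the square root of their product. Markov's inequality completes the proof. □

**Proof of Proposition 3.5:** If $t<k_0$ then $\hat b_0=b_0$, and (3) suffices. So assume $t\ge k_0$.

Let $\beta_k=\Phi_{t-k,t}(b_{t-k})$. This is the belief of an agent that uses the wrong model only for the last $k$ steps. We claim that for $k_0\le k<k'\le\min\{2k,t\}$,
$$E\big[\mathbf 1_{F_t^c}\,h(\beta_k,\beta_{k'})\big]\le8e^{-\lambda k/2}. \tag{7}$$

Put $r=t-k$ and $r'=t-k'$, and take $\nu,R$ as in Lemma 3.9. Then $\beta_k=\Phi_{r,t}(b_r)$ and $\beta_{k'}=\Phi_{r,t}(\nu)$. Define
$$G=\{R\le e^{4\lambda k}\ \text{ and }\ \Lambda_{r,t}\le2\lambda k\}.$$

On $F_t^c$, the total surprise is at most $\lambda k$ on $[r,t)$ and at most $2\lambda k$ on $[r',r)$. By Lemmas 3.7 and 3.9, outside an event of probability $3e^{-\lambda k/2}$ the following also hold: the $\zeta_i$ sum to at most $\lambda k$ on each of these intervals, and $\log R\le\Lambda_{r',r}+\lambda k$. Together these bounds imply $G$. Thus
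$$\Pr[F_t^c\setminus G]\le3e^{-\lambda k/2}.$$

Now condition on $Y_{<r}$, which fixes $b_r$ and $\nu$. The true law of $(X_r,Y_r,\dots,X_t)$ has density $e^{\Lambda_{r,t}}$ with respect to the model law started from $b_r$. On $G$ this density is at most $e^{2\lambda k}$. Lemma 3.8 with $B=e^{4\lambda k}$ therefore gives
$$E\big[\mathbf 1_G\,h(\beta_k,\beta_{k'})\big]\le e^{2\lambda k}\cdot3e^{2\lambda k}e^{-5\lambda k}=3e^{-\lambda k}.$$
Since $h\le\sqrt2$, this proves (7).

Apply (7) along $k_0,2k_0,4k_0,\dots$, ending at $t$. Since $e^{-\lambda k_0/2}\le\delta$,
$$E\big[\mathbf 1_{F_t^c}\,h(\beta_{k_0},\beta_t)\big]\le8\sum_{j\ge0}\delta^{2^j}\le16\delta .$$

If $\hat b_0=b_0$ then $\beta_t=\hat b_t$. Otherwise, repeat the proof of (7) with $k=t$, $r=0$ and $\nu=\hat b_0$. Here $R\le e^{4\lambda t}$ holds by hypothesis, and we get $E[\mathbf 1_{F_t^c}h(\beta_t,\hat b_t)]\le8\delta$.

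In both cases, the triangle inequality and $h\le\sqrt2$ yield
$$Z_t\le2\Pr[F_t]+2E\big[h^2(b_t,\beta_{k_0})\big]+2\sqrt2\cdot24\delta .$$
By (1) and (3), the middle term is at most $2\epsilon k_0\le C\delta\log(1/\delta)$. □

#### Maximal Inequality Analysis

Write $\eta=\epsilon/\lambda=250\delta$. We begin with two elementary estimates. The second is the covering argument behind the maximal ergodic theorem.

**Lemma 3.10** *(i) For integers $1\le k_1\le k_2\le t$,*
$$\Pr\big[\exists k\in[k_1,k_2]:D(t,k)>\lambda k\big]\le2\eta\big(1+\log_2(k_2/k_1)\big).$$

*(ii) Let $x_0,\dots,x_{n-1}\ge0$ and $a>0$. Call $u\in\{1,\dots,n\}$ heavy if $\sum_{i=u-k}^{u-1}x_i>ak$ for some $1\le k\le u$. There are at most $\frac1a\sum_ix_i$ heavy indices.*

**Proof:** (i) Suppose the event occurs with $2^jk_1\le k<2^{j+1}k_1$. Then $D(t,\min\{t,2^{j+1}k_1\})>\lambda2^jk_1$. By Markov's inequality and Lemma 3.7, this has probability at most $2\eta$. Sum over $j$.

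(ii) Take the largest heavy $u$ and a witness $k$. Repeat with the largest heavy index that is at most $u-k$, and so on. The chosen intervals $(u-k,u]$ are disjoint and cover all heavy indices. Their total length is at most $\frac1a\sum_ix_i$. □

Part (i) pays for every time scale. Part (ii) does not, but it controls only an average over time. To pass from an average to one given time, we show that a homogeneous chain that has run for a long time changes slowly, once its periodicities are averaged out. This requires a resolvent bound that is uniform over stochastic matrices. In the next two lemmas, $\mathrm i$ is the imaginary unit.

**Lemma 3.11** *Let $P$ be an $N\times N$ stochastic matrix and $f\in[0,1]^S$. Let $z=\rho e^{\mathrm i\theta}$ with $0\le\rho<1$ and $0<|\theta|\le1/N$. Then*
$$\|(I-zP)^{-1}f\|_\infty\le22N^2/|\theta| .$$

**Proof:** By conjugation we may assume $\theta>0$. Let $v=(I-zP)^{-1}f$ and
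$$H(\alpha)=\max_s\big|\mathrm{Re}\big(e^{-\mathrm i\alpha}v(s)\big)\big| .$$
Then $\|v\|_\infty=\max_\alpha H(\alpha)$. The identity $v=f+zPv$ gives
$$H(\alpha)\le1+H(\alpha-\theta). \tag{8}$$
The function $H(\alpha)-H(\alpha-\theta)$ has integral zero over a period and is at most 1. Hence
$$\int_0^{2\pi}|H(\alpha)-H(\alpha-\theta)|\,d\alpha\le4\pi. \tag{9}$$

Now $H$ is the support function of the convex hull of the $2N$ points $\pm v(s)$ in the plane. The directions in which a given vertex is extreme form an arc. So there are a vertex $w$ and an arc $J$ of length at least $\pi/N$ on which $H(\alpha)=\mathrm{Re}(e^{-\mathrm i\alpha}w)$.

Since $\theta\le1/N$, there is an arc of length $2/N$ on which both $\alpha$ and $\alpha-\theta$ lie in $J$. On it,
$$|H(\alpha)-H(\alpha-\theta)|=2|w|\sin(\theta/2)\,\big|\sin(\alpha-\theta/2-\arg w)\big| .$$
The integral of $|\sin|$ over an arc of length $2/N$ is at least $2(1-\cos(1/N))\ge0.9/N^2$. Also, $2\sin(\theta/2)\ge0.95\,\theta$. Thus (9) implies $|w|\le15N^2/\theta$.

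Finally, $J$ is longer than $\theta$, so from any $\alpha$ we reach $J$ by subtracting $\theta$ at most $2\pi/\theta$ times. By (8), $H(\alpha)\le|w|+2\pi/\theta\le22N^2/\theta$. □

For a sequence $a(0),a(1),\dots$, define its backward average at scale $K$ by
$$\bar a_K(n)=\frac1{K+1}\sum_{j=0}^n\Big(\frac K{K+1}\Big)^ja(n-j).$$

**Lemma 3.12** *Let $a(u)=bP^uf$, where $b$ is a distribution, $P$ is an $N\times N$ stochastic matrix and $f\in[0,1]^S$. For $1\le K\le m$ and $n\ge2$,*
$$|\bar a_K(n)-\bar a_m(n)|\le300N^3\Big(\frac mn+\frac1K\Big).$$

**Proof:** Let $g(z)=\sum_ua(u)z^u=b(I-zP)^{-1}f$ and $\psi_K(z)=1/(1+K(1-z))$. The difference $\Delta=\bar a_K(n)-\bar a_m(n)$ is the coefficient of $z^n$ in
$$Q(z)=\big(\psi_K(z)-\psi_m(z)\big)\,g(z).$$
This is a ratio of polynomials of degree at most $N+2$, whose denominator does not vanish for $|z|<1$.

In that disc $\mathrm{Re}(1-z)>0$, so $|\psi_K|\le\min\{1,1/(K|1-z|)\}$, and likewise for $\psi_m$. The identity $\psi_K-\psi_m=(m-K)(1-z)\psi_K\psi_m$ then gives
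$$|\psi_K-\psi_m|\le\min\Big\{m|1-z|,\ \frac1{K|1-z|}\Big\}.$$

Let $\Gamma$ be the circle $z=(1-1/n)e^{\mathrm i\theta}$, $|\theta|\le\pi$. On $\Gamma$ we have $|g|\le n$ and $|\theta|/3\le|1-z|\le1/n+|\theta|$. If $|\theta|>1/N$, then $|Q|\le3Nn/K$. If $|\theta|\le1/N$, then Lemma 3.11 gives
$$|Q|\le m(1/n+|\theta|)\,|g|\le23N^2m .$$

We now use the lemma of [Spijker, 1991]: if $Q$ is a ratio of polynomials of degree at most $d$ whose denominator does not vanish on a circle $\Gamma$, then
$$\int_\Gamma|Q'(z)|\,|dz|\le2\pi d\,\max_\Gamma|Q| .$$
By Cauchy's formula and $(1-1/n)^{-n}\le4$,
$$n|\Delta|=\Big|\frac1{2\pi\mathrm i}\oint_\Gamma Q'(z)z^{-n}\,dz\Big|\le4(N+2)\Big(23N^2m+\frac{3Nn}K\Big).$$
The claim follows since $N+2\le3N$. □

**Proof of Proposition 3.6:** Part (c) follows from Lemma 3.10(i), because $k_0\ge1/\gamma^2$. Lemma 3.10(ii) gives $\sum_{u=1}^t\Pr[F_u]\le\eta t$, which is (d). In a stationary system the sequence $(\xi_i)$ is stationary, so $\Pr[F_t]$ is nondecreasing in $t$. Its running averages are at most $\eta$, and hence so is each term. This is (b).

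For (a), let $K=\lceil N^3/\delta\rceil$. If $t<K^2$, Lemma 3.10(i) already gives the claim. Otherwise let $m=\lfloor t/K\rfloor\ge K$. Since $t/m\le2K$, the same lemma shows that the ranges $k\le K$ and $k\ge m$ together contribute at most $C\delta\log K$. It remains to bound the probability of the intermediate scales,
$$M=\{\exists k\in[K,m]:D(t,k)>\lambda k\}.$$

For $u\ge0$ define
$$a(u)=\Pr\big[\exists k\in[1,2m]:D(u+2m,k)>\lambda k/2\big].$$
This event involves only the steps in $[u,u+2m)$. By homogeneity and the Markov property, $a(u)=b_0P^uf$ for a fixed $f\in[0,1]^S$. Put $n=t+K-2m$, so that $n\ge t/2$. We estimate the averages of $a$ at two scales.

*Scale $K$.* Suppose $M$ occurs with witness $k$, and let $0\le j\le K$. Then $k+j\le2m$ and
$$D(t+j,k+j)\ge D(t,k)>\lambda(k+j)/2 .$$
Hence $a(u)\ge\Pr[M]$ for all $u\in[n-K,n]$. These terms have total weight at least $1/2$, so $\bar a_K(n)\ge\Pr[M]/2$.

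*Scale $m$.* Any $m$ consecutive values of $u$ involve fewer than $3m$ steps. By Lemma 3.10(ii) with threshold $\lambda/2$, the corresponding $a(u)$ sum to at most $6m\eta$. Split $\bar a_m(n)$ into such blocks. Since $(m/(m+1))^m\le1/2$, we get $\bar a_m(n)\le12\eta$.

As $m/n\le2/K$, Lemma 3.12 now gives
$$\tfrac12\Pr[M]\le12\eta+900N^3/K\le C\delta .$$
Together with $\log K\le C\log(N/\delta)$, this proves (a). □

## 4 Lower Bounds

Our constructions make the example of the Introduction precise. Throughout this section $\gamma\le1/2$.

A *switch* has states $\{0,1\}$ and is known to start in state 0. State 1 is absorbing, both in truth and in the model. At step $i$ the switch moves from 0 to 1 with true probability $p_i$ and model probability $q_i$. Its sensor is known exactly. It reports the correct bit with probability $(1+\gamma)/2$ and the other bit otherwise, so its value of observation is $\gamma$. If $q_i\le p_i$, the KL error of step $i$ is at most $p_i\log(p_i/q_i)$.

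Let $V_k$ be the likelihood ratio of state 1 to state 0 for the $k$ observations preceding time $t$, with $V_0=1$. By Bayes' rule $\hat b_t(1)=W/(1+W)$, where
$$W=\sum_{i<t}\frac{q_i\,V_{t-1-i}}{\prod_{j=i}^{t-1}(1-q_j)}. \tag{10}$$
The likelihood ratio of one observation has mean 1 in state 0. In state 1 it has mean $1+4\gamma^2/(1-\gamma^2)\le e^{6\gamma^2}$. So for any sequence of states,
$$E[V_k\mid\text{states}]\le e^{6\gamma^2k}. \tag{11}$$

**Lemma 4.1** *Let $w=2\sum_{i<t}q_ie^{6\gamma^2(t-1-i)}$, and suppose $w\le1$. Then $E[\hat b_t(1)\mid\text{states}]\le w$, and*
$$Z_t\ge\tfrac14\min\Big\{1,\sum_{i<t}p_i\Big\}-w .$$

**Proof:** Since $\sum_{i<t}q_i\le1/2$, the denominators in (10) are at least $1/2$. The first claim then follows from (11). For the second,
$$h^2(b_t,\hat b_t)\ge\Big(\sqrt{b_t(1)}-\sqrt{\hat b_t(1)}\Big)^2\ge\tfrac12b_t(1)-\hat b_t(1),$$
and $E[b_t(1)]=1-\prod_{i<t}(1-p_i)\ge\frac12\min\{1,\sum_{i<t}p_i\}$. □

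**Proof of Theorem 3.3:** The upper bounds follow from Theorem 3.2 and $Z_u\le2$. We give three constructions for the lower bounds.

*Stationary systems.* Take $p_i=0$ and $q_i=q=1-e^{-\epsilon}$. This system is stationary, its KL error is $\epsilon$, and $\epsilon/2\le q\le\epsilon$. Let
$$n=\min\Big\{t,\Big\lfloor\frac{\log(1/\delta)}{7\gamma^2}\Big\rfloor\Big\},\qquad W'=q\sum_{k=0}^{n-1}V_k\le W .$$
Let $E_k$ denote expectation when the last $k$ observations are drawn from state 1 and the others from state 0. By (11),
$$E_k[W']\le qne^{6\gamma^2n}\le\delta e^{7\gamma^2n}\le1 .$$
Since $b_t(1)=0$, a change of measure and Jensen's inequality give
$$Z_t\ge E\Big[\frac{W'}{1+W'}\Big]=q\sum_{k=0}^{n-1}E_k\Big[\frac1{1+W'}\Big]\ge\frac{qn}2\ge c\,\Psi(1).$$

This system belongs to all three classes. Note that $\Psi(x)\le\Psi(1)+\min\{1,\delta\log x\}$ for $x\ge1$, and that $\Psi(x)\le2\Psi(1)$ for $x\le2000$. In the remaining two cases it therefore suffices to achieve error $c\min\{1,\delta\log x\}$ when $x>2000$.

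*Time-varying systems.* Here $x=\gamma^2t$. For $10/\gamma^2\le k\le t$ set
$$p_{t-k}=\frac\delta{7k},\qquad q_{t-k}=p_{t-k}\,e^{-7\gamma^2k},$$
and set $p_i=q_i=0$ at all other steps. The KL error of each step is at most $\epsilon$. We have
$$\sum_{i<t}p_i\ge\frac\delta7\log\frac x{11}\ge\frac\delta{14}\log x,\qquad w\le2\sum_{k\ge10/\gamma^2}\frac{\delta e^{-\gamma^2k}}{7k}\le\delta e^{-10}.$$
Lemma 4.1 gives $Z_t\ge c\min\{1,\delta\log x\}$.

*Homogeneous systems.* Here $x=\min\{N,\gamma^2t\}$. Let $n=\lfloor x/2\rfloor-1\ge625$, and let $J$ be the set of integers in $[4\sqrt n,n]$. A state consists of a switch bit and a clock in $\{0,\dots,n\}$, so there are at most $N$ states. The sensor reveals the clock exactly and reports the bit as before. Its value of observation is still $\gamma$.

The clock starts at $n$. Until it reaches 0, it decreases by one with probability $\gamma^2$ at each step, regardless of the bit, both in truth and in the model. The bit can move from 0 to 1 only when the clock leaves a value $j\in J$. It then does so with true and model probabilities
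$$p^{(j)}=\frac\delta{13j},\qquad q^{(j)}=p^{(j)}e^{-13j}.$$
This system is homogeneous, and its KL error is at most $\gamma^2\cdot13j\,p^{(j)}=\epsilon$.

Let $t_*=\lfloor n/\gamma^2\rfloor\le t$, and let $\sigma_j$ be the first time the clock shows $j-1$. Then $\gamma^2\sigma_j$ is the sum of the first $n-j+1$ terms of a sequence of independent variables with mean 1 and variance at most 1. By Kolmogorov's inequality, with probability at least $3/4$ we have $|\gamma^2\sigma_j-(n-j+1)|\le2\sqrt n$ for all $j$. This implies
$$0<\gamma^2(t_*-\sigma_j)\le2j\qquad\text{for all }j\in J. \tag{12}$$

Event (12) is determined by the clock readings before time $t_*$, and on it the bit cannot change at step $t_*-1$. Condition on clock readings that satisfy (12). Under both the truth and the model, the bit is then a switch with probabilities $p^{(j)},q^{(j)}$ at step $\sigma_j-1$ and zero at all other steps. For this switch, at time $t_*$,
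$$\sum_{i<t_*}p_i\ge\frac\delta{13}\log\frac{\sqrt n}5\ge\frac\delta{52}\log n,\qquad w\le2\sum_{j\in J}p^{(j)}e^{-j}\le\delta e^{-10}.$$
Passing to the marginal of the bit cannot increase the Hellinger distance. Lemma 4.1 therefore gives
$$Z_{t_*}\ge\tfrac34\Big(\tfrac14\min\Big\{1,\frac\delta{52}\log n\Big\}-\delta e^{-10}\Big)\ge c\min\{1,\delta\log x\}.\qquad\square$$

Finally, the smoothing in Corollary 3.4 cannot be dropped.

**Proposition 4.2** *Fix $\gamma\le1/2$ and $\epsilon$. Over homogeneous two-state systems that satisfy Assumption 3.1 and have $\hat b_0=b_0$, the quantity $\sup_tE[KL(b_t\|\hat b_t)]$ is unbounded.*

**Proof:** Take a switch with $p_i=p$ and $q_i=pe^{-\epsilon/p}$, and let $t=\lfloor\delta/(12p)\rfloor$. Then $w\le e^{-\epsilon/(2p)}$. We have $KL(b_t\|\hat b_t)\ge b_t(1)\log(1/\hat b_t(1))-\log2$. By Lemma 4.1 and Jensen's inequality,
$$E\big[KL(b_t\|\hat b_t)\big]\ge E\Big[\mathbf 1\{X_t=1\}\log\frac1{\hat b_t(1)}\Big]-\log2\ge\Pr[X_t=1]\,\frac\epsilon{2p}-\log2 .$$
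As $p\to0$, $\Pr[X_t=1]$ tends to $1-e^{-\delta/12}>0$, so the right side diverges. □

## 5 Conclusions and Open Problems

When observations are valuable, Bayes' rule tolerates an inaccurate model without modification. For homogeneous systems it does so at all times, at a price logarithmic in the number of states. Injected noise does help in time-varying systems. The step-by-step analysis of [Even-Dar et al., 2007] still applies there, whereas the plain update can reach constant error with two states. Such a failure requires $\gamma^{-2}e^{\Omega(\gamma^2/\epsilon)}$ steps, and even then the error averaged over time stays small.

Two questions remain. First, our time-varying lower bound lets the model vary together with the truth. If the model is fixed and only the true transitions drift, parts (c) and (d) of Theorem 3.2 apply, but we do not know the best bound that is uniform in time. Second, in a POMDP the agent's own actions make the dynamics vary. It would be interesting to know whether a policy that is optimal for the inaccurate model can itself produce the countdown of Section 4.
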